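\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, geometry, booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\title{Efficiency without the Donation and Added Blocker Paradoxes:\\
A Power Index that Vanishes Only for Null Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Banzhaf value avoids both the donation paradox and the added blocker paradox, but it is not efficient.
Its proportional normalization suffers from the first paradox, and the Shapley--Shubik index from the second.
The Felsenthal index avoids both, but gives zero to some players who are not null.
We show that none of these sacrifices is necessary.
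We construct an explicit efficient index on all simple games that is positive exactly for the non-null players and satisfies the dominance, transfer, bloc, blocker's share, and added blocker postulates of Felsenthal and Machover, where transfer and bloc are stated with weak inequalities.
The index is obtained from an inefficient benchmark by a new efficient extension operator, which averages proportional shares over truncations of the game.
It also satisfies the bicameral postulate whenever, in one of the two chambers, all minimal winning coalitions have the same size.
For any given bound on the number of players, a second index satisfies the full bicameral postulate and, on the games within the bound, the strict transfer postulate.
\end{abstract}

\section{Introduction}

\subsection{Motivation and overview}

An inefficient solution is usually of interest because of its other properties.
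An efficient version of it is useful to the extent that those properties survive.
\citet{FKN2025} formalize the passage to efficiency as an \textit{efficient extension operator} and characterize the egalitarian and the proportional operators.
They ask which axioms can be kept when efficiency is restored.
Their first example of an inefficient solution is the Banzhaf value, and their concern there is with the comparative statics of voting power.

For voting games, the question turns on two comparative statics requirements.
The \textit{transfer postulate} says that a voter does not gain power by giving voting rights to another voter.
A violation is known as the donation paradox.
The \textit{added blocker postulate} says that giving a veto to an outsider does not change the ratios of power among the original voters.
The Banzhaf value satisfies both.
\citet[Chapter 7]{FM1998} use them, together with the dominance, bloc, and blocker's share postulates, to test indices that divide a fixed prize.
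They also require an index to be anonymous, to ignore null players, and to vanish for null players only.

No classical index passes this test.
Proportional normalization of the Banzhaf value destroys the transfer postulate.
Egalitarian normalization destroys the added blocker postulate, which the Shapley--Shubik index violates as well.
\citet{Felsenthal2016} avoids both paradoxes by considering only the winning coalitions of least size.
His index, however, treats every voter outside these coalitions as if she were null.
To our knowledge, it has remained unknown whether the two postulates are compatible with efficiency when every voter who can affect the outcome must have some power.

We show that they are.
Theorem \ref{thm:main} gives an index, defined on all simple games, that meets all the requirements just listed, with transfer and bloc stated as weak inequalities.
It can be described as follows.
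Let $k$ be the least size of a winning coalition.
Draw $p\in\{0,1,2,\ldots\}$ with probability $2^{-(p+1)}$, and call a winning coalition admissible if it has at most $k+p$ members.
Let the voters arrive in a uniformly random order, and keep track of how many more voters are needed to complete an admissible coalition.
This number falls from $k$ to $0$ in unit steps.
Each of the $k$ voters who lowers it receives $1/k$.
The index is the expected payoff.

The construction has two parts.
The first is an inefficient benchmark, the \textit{distance value}, which has the required comparative statics and whose payoffs sum to $k$.
Dividing it by $k$ creates the donation paradox, just as normalization does for the Banzhaf value.
The second part is a \textit{truncation operator}, which restores efficiency without this side effect for a whole class of benchmarks (Theorem \ref{thm:operator}).
Within this construction, the probability that $p$ is large cannot be increased (Proposition \ref{prop:sharp}).

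We then turn to the bicameral postulate of \citet{FMZ1998}, in which the added blocker is replaced by a second chamber.
Our index satisfies it whenever all minimal winning coalitions of one chamber have the same size.
This covers any chamber that decides by a quota with one vote per member.
If the number of players is bounded, as it is in a model with a fixed player set, more is possible.
Theorem \ref{thm:bicameral} gives, for each bound, an index that satisfies the bicameral postulate without restriction and, within the bound, the transfer postulate with strict inequality.

\subsection{Related literature}

The postulates used here are developed in \citet{FM1995,FM1998} and \citet{FMZ1998}.
These studies also document the failures of the indices of \citet{SS1954} and \citet{Banzhaf1965}.

The closest earlier result is that of \citet{Felsenthal2016}, whose index reflects the size principle of \citet{Riker1962}.
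\citet{FS2023} study that index axiomatically, and \citet{MLA2025} extend it to games with a priori unions.
We take from it the idea that the least size of a winning coalition should set the scale of power, so that a blocker receives $1/k$.
What we add is a way of paying all non-null players without losing either postulate.

Other recent proposals do not settle the question.
The recursive measure of \citet{AV2021,AV2022} satisfies donation and blocker postulates in their formulations, but it is not efficient.
The index of \citet{MMS2026} satisfies the bicameral postulate.
It equals one half of a player's number of swings, so its normalization is the normalized Banzhaf index.

Counting the votes that would have to change is a familiar device, used for instance in the degree of responsibility of \citet{CH2004}.
Our benchmark applies the value of \citet{Shapley1953} to such a count, and we analyze it through the integral formula of \citet{Owen1972}.
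The operator viewpoint is that of \citet{FKN2025}.
The two operators they characterize use only the benchmark payoffs in the game at hand, whereas ours also evaluates the benchmark in related games.

Section \ref{sec:prelim} presents the model and the axioms.
Section \ref{sec:main} introduces the operator and states the main result.
Section \ref{sec:bicameral} treats bicameral games.
Section \ref{sec:discussion} discusses the limits of the results, and Section \ref{sec:conclusion} concludes.
The proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

Player sets are nonempty finite subsets of a countably infinite set, and we write $n=|N|$.
A \textit{simple game} on $N$ is a function $v:2^N\to\{0,1\}$ such that $v(\emptyset)=0$, $v(N)=1$, and $v(S)\le v(T)$ whenever $S\subseteq T$.
Let $W(v)=\{S\subseteq N\mid v(S)=1\}$ be the set of winning coalitions, let $M(v)$ be the set of its inclusion-minimal members, and let
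\[
k(v)=\min_{S\in W(v)}|S|.
\]
A player is \textit{null} if she belongs to no member of $M(v)$, and is a \textit{blocker} if she belongs to all of them.
The game is \textit{uniform} if all members of $M(v)$ have the same size.
We write $i\succeq_v j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

For nonempty $S\subseteq N$, let $u_S$ be the game on $N$ with $M(u_S)=\{S\}$, and let $v\vee u_S=\max\{v,u_S\}$.
For games $v$ and $w$ on disjoint sets $N$ and $N'$, the \textit{bicameral game} $v\wedge w$ on $N\cup N'$ is given by
\[
(v\wedge w)(S)=v(S\cap N)\,w(S\cap N').
\]
The weighted game with quota $q$ and weights $x_1,\ldots,x_n$ is denoted by $[q;x_1,\ldots,x_n]$.

A \textit{solution} $\varphi$ assigns a vector $\varphi(v)\in\mathbb{R}^N$ to every simple game $v$ on every player set $N$.
Following \citet{FM1998}, we call a solution a \textit{power index} if it satisfies the next four axioms.

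\begin{itemize}
\item[] \textbf{Efficiency (E):} For every $v$, $\sum_{i\in N}\varphi_i(v)=1$.

\item[] \textbf{Anonymity (A):} If $\pi:N\to N'$ is a bijection and $w(\pi S)=v(S)$ for all $S\subseteq N$, then $\varphi_{\pi(i)}(w)=\varphi_i(v)$ for all $i\in N$.

\item[] \textbf{Null player out (NO):} Deleting a null player from a game leaves the payoffs of the other players unchanged.

\item[] \textbf{Vanishing just for null players (VN):} If $i$ is null in $v$, then $\varphi_i(v)=0$. Otherwise, $\varphi_i(v)>0$.
\end{itemize}

Let $v\neq w$ be games on $N$, and let $i\neq j$.
We say that $w$ arises from $v$ by a \textit{transfer from $i$ to $j$} if, for all $S\subseteq N\setminus\{i,j\}$,
\begin{gather*}
w(S)=v(S),\qquad w(S\cup\{i,j\})=v(S\cup\{i,j\}),\\
w(S\cup\{i\})\le v(S\cup\{i\}),\qquad w(S\cup\{j\})\ge v(S\cup\{j\}).
\end{gather*}
Moving weight from $i$ to $j$ in a weighted game is an example, provided that the game changes.
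We consider the following postulates.

\begin{itemize}
\item[] \textbf{Dominance (DOM):} If $i\succeq_v j$, then $\varphi_i(v)\ge\varphi_j(v)$. The inequality is strict unless $j\succeq_v i$ also holds.

\item[] \textbf{Transfer (TR):} If $w$ arises from $v$ by a transfer from $i$ to $j$, then $\varphi_i(w)\le\varphi_i(v)$.\footnote{This differs from the additivity axiom of \citet{Dubey1975}, which is also called transfer. Since $v$ arises from $w$ by a transfer from $j$ to $i$, (TR) also yields $\varphi_j(w)\ge\varphi_j(v)$. The version with strict inequality is treated in Section \ref{sec:bicameral}.}

\item[] \textbf{Bloc (BL):} Let $i\neq j$. If $w(S)=v(S\cup\{j\})$ whenever $i\in S$, and $w(S)=v(S\setminus\{j\})$ whenever $i\notin S$, then $\varphi_i(w)\ge\varphi_i(v)$.

\item[] \textbf{Blocker's share (BS):} If $i$ is a blocker in $v$, then $\varphi_i(v)\ge 1/k(v)$.

\item[] \textbf{Added blocker (AB):} If $v$ is a game on $N$ and $w$ is the game on a single player outside $N$, then
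\begin{equation}\label{eq:ratio}
\varphi_i(v\wedge w)\,\varphi_j(v)=\varphi_j(v\wedge w)\,\varphi_i(v)\qquad\text{for all } i,j\in N.
\end{equation}
\end{itemize}

For a power index, \eqref{eq:ratio} says that the ratio between the payoffs of any two non-null players of $v$ is the same in $v$ and in $v\wedge w$.
We also use two stronger forms of (AB).

\begin{itemize}
\item[] \textbf{Bicameral postulate (BI):} Equation \eqref{eq:ratio} holds for all games $v$ and $w$ on disjoint player sets.

\item[] \textbf{Uniform bicameral postulate (UBI):} Equation \eqref{eq:ratio} holds for all games $v$ and $w$ on disjoint player sets of which at least one is uniform.
\end{itemize}

The one-player game is uniform, so (BI) implies (UBI), and (UBI) implies (AB).

An \textit{efficient extension operator} on a set $\mathcal{D}$ of solutions maps every $f\in\mathcal{D}$ to a solution satisfying (E) \citep{FKN2025}.
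On simple games, the egalitarian and proportional operators are
\[
ESS_i(f)(v)=f_i(v)+\frac1n\Bigl(1-\sum_{l\in N}f_l(v)\Bigr),
\qquad
PS_i(f)(v)=\frac{f_i(v)}{\sum_{l\in N}f_l(v)}.
\]
We write $Sh$ for the Shapley value, which gives each player her expected marginal contribution in a uniformly random order.
The Banzhaf value is
\[
Bz_i(v)=2^{1-n}\sum_{S\subseteq N\setminus\{i\}}\bigl(v(S\cup\{i\})-v(S)\bigr).
\]
The Felsenthal index $Fe$ draws a winning coalition of size $k(v)$ uniformly at random and gives $1/k(v)$ to each of its members.

\begin{example}\label{ex:basic}
Let $v^-=[3;3,1,1,1]$ be played by $\{2,3,4,5\}$.
Adding player $1$ as a blocker gives $v=[8;5,3,1,1,1]$.
If player $1$ then gives one vote to player $2$, we obtain $v^+=[8;4,4,1,1,1]$.
The pair $(v,v^+)$ is Felsenthal and Machover's example of the donation paradox.
Table \ref{tab:example} lists the payoffs.

Under $PS(Bz)$, player $1$ gains from her donation, contrary to (TR).
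Adding the blocker changes the ratio between players $2$ and $3$ from $13$ to $16$ under $ESS(Bz)$, and from $9$ to $6$ under $Sh$, contrary to (AB).
Under $Fe$, player $3$ receives nothing in $v^-$ and $v$, contrary to (VN).
\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{2}{c}{$v^-$}&\multicolumn{3}{c}{$v$}&\multicolumn{3}{c}{$v^+$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}\cmidrule(lr){7-9}
Player&2&3&1&2&3&1&2&3\\
\midrule
$PS(Bz)$&$7/10$&$1/10$&$9/19$&$7/19$&$1/19$&$1/2$&$1/2$&$0$\\
$ESS(Bz)$&$13/16$&$1/16$&$21/40$&$2/5$&$1/40$&$1/2$&$1/2$&$0$\\
$Sh$&$3/4$&$1/12$&$11/20$&$3/10$&$1/20$&$1/2$&$1/2$&$0$\\
$Fe$&$1$&$0$&$1/2$&$1/2$&$0$&$1/2$&$1/2$&$0$\\
$\Psi$&$15/16$&$1/48$&$1/2$&$15/32$&$1/96$&$1/2$&$1/2$&$0$\\
\bottomrule
\end{tabular}
\caption{Payoffs in Example \ref{ex:basic}. Players $4$ and $5$ receive the same as player $3$. The index $\Psi$ is defined in Theorem \ref{thm:main}.}
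\label{tab:example}
\end{table}

\section{The truncation operator}\label{sec:main}

We obtain (TR) and (BL) from a condition on a single coalition.
It is the coalitional monotonicity of \citet{Young1985}, supplemented by a requirement on the players outside the coalition.

\begin{itemize}
\item[] \textbf{Two-sided coalitional monotonicity (CM):} Let $v$ and $w$ be games on $N$ with $W(w)=W(v)\cup\{S\}$ and $S\notin W(v)$.
Then $\varphi_i(w)\ge\varphi_i(v)$ for all $i\in S$, and $\varphi_j(w)\le\varphi_j(v)$ for all $j\in N\setminus S$.
\end{itemize}

\begin{lemma}\label{lem:cm}
(CM) implies (TR) and (BL).
If the inequalities in (CM) are strict for all games on $N$, then so is the inequality in (TR).
\end{lemma}

Our benchmark rewards a player for bringing a coalition closer to winning, even if she does not make it win.
For $X\subseteq N$, let
\[
\delta_v(X)=\min_{Z\in W(v)}|Z\setminus X|
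\]
be the number of additional players that $X$ needs in order to win.

\begin{definition}
The \textit{distance value} is $DV(v)=Sh(\hat v)$, where $\hat v$ is the TU-game given by $\hat v(X)=k(v)-\delta_v(X)$.
\end{definition}

Since $\hat v(N)=k(v)$, the distance value is efficient only in games with $k(v)=1$, where it coincides with $Sh(v)$.
It belongs to the following class of benchmarks.

\begin{definition}
Let $\mathcal{D}$ be the set of solutions $f$ that satisfy the following conditions for every game $v$ on every $N$.
\begin{itemize}
\item[(F1)] $\sum_{i\in N}f_i(v)=k(v)$, and $0\le f_i(v)\le1$ for all $i\in N$. Null players receive $0$ and blockers receive $1$.
\item[(F2)] For every nonempty $S\subseteq N$, $f_i(v\vee u_S)\ge f_i(v)$ if $i\in S$, and $f_i(v\vee u_S)\le f_i(v)$ if $i\notin S$.
\item[(F3)] For every game $w$ on a set disjoint from $N$ and every $i\in N$, $f_i(v\wedge w)=f_i(v)$.
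\end{itemize}
\end{definition}

\begin{lemma}\label{lem:dv}
The distance value belongs to $\mathcal{D}$ and satisfies (A), (NO), (VN), and (DOM).
\end{lemma}

For $f\in\mathcal{D}$, we have $PS(f)(v)=f(v)/k(v)$.
This solution satisfies (BS) and (BI), and it satisfies (CM) as long as the new winning coalition leaves $k(v)$ unchanged.
The difficulty arises when the new coalition lowers $k(v)$.
The denominator then falls for everybody, and a player outside the coalition may gain.
To prevent this, the numerator of every such player must fall by a comparable factor, however many players there are.

We achieve this by discounting winning coalitions according to how far their size exceeds $k(v)$.
For an integer $s\ge k(v)$, the \textit{truncation} $v^s$ is the simple game on $N$ with
\[
M(v^s)=\{Z\in M(v)\mid |Z|\le s\}.
\]
Equivalently, a coalition wins in $v^s$ if it contains a winning coalition of $v$ with at most $s$ members.
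We have $k(v^s)=k(v)$, and $v^s=v$ for $s\ge n$.

\begin{definition}
The \textit{truncation operator} $\Phi$ on $\mathcal{D}$ is defined by
\[
\Phi(f)(v)=\sum_{p=0}^{\infty}\frac{1}{2^{p+1}}\,PS(f)\bigl(v^{k(v)+p}\bigr).
\]
\end{definition}

The sum is a weighted average over at most $n$ distinct games.
On uniform games, $\Phi(f)$ coincides with $PS(f)$.

\begin{theorem}\label{thm:operator}
For every $f\in\mathcal{D}$, the following statements hold.
\begin{itemize}
\item[(1)] $\Phi(f)$ satisfies (E), (CM), (BS), and (UBI).
\item[(2)] $\Phi(f)$ satisfies each of (A), (NO), (VN), and (DOM) that $f$ satisfies.
\end{itemize}
\end{theorem}

Applying the operator to the distance value gives the main result.

\begin{theorem}\label{thm:main}
The solution $\Psi=\Phi(DV)$, that is,
\[
\Psi_i(v)=\frac{1}{k(v)}\sum_{p=0}^{\infty}\frac{1}{2^{p+1}}\,DV_i\bigl(v^{k(v)+p}\bigr),
\]
satisfies (E), (A), (NO), (VN), (DOM), (TR), (BL), (BS), and (UBI) on the class of all simple games.
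In particular, there is a power index that satisfies both (TR) and (AB).
\end{theorem}

The proofs are in Appendix \ref{app:main}.
The decisive case is the one in which a new winning coalition $S$ lowers the least size from $k$ to $k-1$.
A new truncation then appears, namely $u_S$.
It takes half of the total weight, and the weight of each earlier truncation is halved.
A player outside $S$ receives nothing in $u_S$ and, by (F2), does not gain in any other truncation.
Her numerator therefore falls by at least one half, while the denominator falls by at most one half.
A member of $S$ receives the largest possible payoff in $u_S$, so the shift of weight cannot hurt her.
A non-null player has positive power because the untruncated game always keeps a positive weight.

The next result shows that the truncations cannot be dropped, and that $\Psi$ gives the large coalitions as much weight as (TR) allows in this construction.
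For a probability distribution $\lambda=(\lambda_p)_{p\ge0}$, let
\[
\Psi^\lambda(v)=\sum_{p=0}^\infty\lambda_p\,PS(DV)\bigl(v^{k(v)+p}\bigr).
\]

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[]
\item[(1)] $PS(DV)$ violates (TR).
\item[(2)] If $\Psi^\lambda$ satisfies (TR), then $\sum_{q\ge p}\lambda_q\le2^{-p}$ for every $p\ge0$. The weights of $\Psi$ attain all these bounds.
\end{itemize}
\end{proposition}

\section{Efficient extension for bicameral games}\label{sec:bicameral}

Theorem \ref{thm:main} does not cover two stronger requirements.
The first is (BI) when neither chamber is uniform.
In that case, the two chambers share the allowance $p$, so a truncation of $v\wedge w$ need not be a bicameral game.
The second is the strict form of (TR).

\begin{itemize}
\item[] \textbf{Strict transfer (STR):} If $w$ arises from $v$ by a transfer from $i$ to $j$, then $\varphi_i(w)<\varphi_i(v)$.
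\end{itemize}

This axiom makes the inequality in (BL) strict whenever $j$ is not null in $v$.
Table \ref{tab:example} shows that $\Psi$ violates it, since player $1$ keeps $1/2$ after her donation.
We now show that both requirements can be met once the number of players is bounded.

For $t\in[0,1]$, let $X_t$ be the random subset of $N$ that contains each player independently with probability $t$, and put
\[
a_i^v(t)=\mathbb{E}\bigl[\delta_v(X_t\setminus\{i\})-\delta_v(X_t\cup\{i\})\bigr].
\]
By \citet{Owen1972}, $Sh_i(g)=\int_0^1\mathbb{E}[g(X_t\cup\{i\})-g(X_t\setminus\{i\})]\,dt$ for every TU-game $g$.
Hence,
\begin{equation}\label{eq:owen}
DV_i(v)=\int_0^1a_i^v(t)\,dt.
\end{equation}
For $\varepsilon\in(0,1)$, we define a new benchmark $f^\varepsilon$ by
\[
f_i^\varepsilon(v)=(1-\varepsilon)\,DV_i\bigl(v^{k(v)}\bigr)+\varepsilon\,G_i(v),
\qquad\text{where}\quad
G_i(v)=\frac23\int_0^1(1+t)\,a_i^v(t)\,dt.
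\]

\begin{theorem}\label{thm:bicameral}
Let $\bar n\ge2$ and $0<\varepsilon\le1/(4\bar n)$.
Then $PS(f^\varepsilon)$ is a power index that satisfies (DOM), (BS), and (BI) on all simple games, and (STR) on the games with at most $\bar n$ players.
\end{theorem}

The proof is in Appendix \ref{app:bicameral}.
Neither term of $f^\varepsilon$ is affected by a second chamber, which gives (BI).
Because of the factor $1+t$, the total payoff falls strictly whenever a winning coalition is added.
The members of that coalition therefore gain strictly, even if they are blockers.
The bound on the number of players is used only when $k(v)$ falls.
In that case, each player outside the new coalition loses at least $(1-\varepsilon)/n$ from the first term, and this outweighs the effect of the smaller denominator on the second.

\section{Discussions}\label{sec:discussion}

\subsection{Unbounded populations}

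Theorem \ref{thm:main} cannot be obtained from Theorem \ref{thm:bicameral} by letting $\bar n$ grow.
As $\varepsilon$ tends to zero, $PS(f^\varepsilon)(v)$ tends to $DV(v^{k(v)})/k(v)$, which violates (VN) in the same way as the Felsenthal index.
The truncation operator is what allows a single index to work for all player sets.
We do not know whether a power index can satisfy (TR) and (BI), or (STR) and (AB), with no bound on the number of players.

\subsection{Passers}

A passer is a player who wins alone.
\citet{AV2022} state blocker postulates for passers as well as for blockers, whereas our results concern blockers only.
Indeed, adding a passer can change ratios under $\Psi$.
We have $\Psi([2;2,1,1])=(10,1,1)/12$ and $\Psi([2;2,2,1,1])=(11,11,1,1)/24$.
Whether a power index can satisfy (TR) and preserve ratios under both operations is left open.

\section{Concluding remarks}\label{sec:conclusion}

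The classical indices suggest that efficiency forces a choice between the donation paradox and the added blocker paradox.
The Felsenthal index suggests that avoiding both requires ignoring some voters.
We have shown that neither is the case.
One index, defined on all simple games, avoids both paradoxes, satisfies the dominance, bloc, and blocker's share postulates, and gives positive power to every non-null player.

The result also bears on which axioms survive the restoration of efficiency.
For the distance value, the transfer postulate is lost under the proportional operator and kept under the truncation operator.
The failure of the standard operators to preserve an axiom therefore need not mean that the axiom conflicts with efficiency.

\begin{center}
\Large{\textbf{Appendix}}
\end{center}

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

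\begin{proof}[Proof of Lemma \ref{lem:cm}]
Let $w$ arise from $v$ by a transfer from $i$ to $j$, and let $z=\min\{v,w\}$, which is a simple game on $N$.
Every coalition in $W(v)\setminus W(z)$ contains $i$, and no coalition in $W(w)\setminus W(z)$ does.

Add the coalitions of $W(v)\setminus W(z)$ to $W(z)$ one at a time, in nonincreasing order of size.
Each intermediate family is closed under taking supersets, so it defines a simple game.
Applying (CM) at each step gives $\varphi_i(v)\ge\varphi_i(z)$.
The same argument for $W(w)\setminus W(z)$ gives $\varphi_i(w)\le\varphi_i(z)$.
This proves (TR).
Since $v\neq w$, at least one step is taken, which proves the statement on strict inequalities.

In (BL), either $w=v$, or $v$ arises from $w$ by a transfer from $i$ to $j$.
Thus (TR) implies (BL).
\end{proof}

The following lemma is used for both $DV$ and $G$.
The quantity $a_i^v(t)$ is defined in Section \ref{sec:bicameral}.

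\begin{lemma}\label{lem:a}
For every $t\in(0,1)$, the solution $v\mapsto(a_i^v(t))_{i\in N}$ takes values in $[0,1]$, gives $1$ to blockers, and satisfies (A), (NO), (VN), (DOM), (F2), and (F3).
\end{lemma}

\begin{proof}
For $X\subseteq N\setminus\{i\}$, put $\Delta_i^v(X)=\delta_v(X)-\delta_v(X\cup\{i\})$.
Then $a_i^v(t)$ is an average of these numbers with positive weights.
When $i$ joins $X$, the number $|Z\setminus X|$ falls by one if $i\in Z$ and is unchanged otherwise.
Hence $\Delta_i^v(X)\in\{0,1\}$, and $\Delta_i^v(X)=1$ if $i$ is a blocker.
(A) is immediate from the definition.

\medskip\noindent\textit{(NO) and (VN).}
The minimum defining $\delta_v(X)$ is attained in $M(v)$.
If $i$ is null, then $\delta_v(X)$ therefore equals the distance of $X\setminus\{i\}$ in the game without $i$.
This gives (NO) and $a_i^v(t)=0$.
If $i\in Z\in M(v)$, then $\Delta_i^v(Z\setminus\{i\})=1$, so $a_i^v(t)>0$.

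\medskip\noindent\textit{(DOM).}
Let $i\succeq_v j$ with $i\neq j$, and put $Y_t=X_t\setminus\{i,j\}$.
Conditioning on whether the other player of the pair belongs to $X_t$, we obtain
\begin{equation}\label{eq:difference}
a_i^v(t)-a_j^v(t)=\mathbb{E}\bigl[\delta_v(Y_t\cup\{j\})-\delta_v(Y_t\cup\{i\})\bigr].
\end{equation}
Fix $Y\subseteq N\setminus\{i,j\}$, and let $Z\in W(v)$ attain $\delta_v(Y\cup\{j\})$.
If $j\in Z$ and $i\notin Z$, let $Z'=(Z\setminus\{j\})\cup\{i\}$, which wins because $i\succeq_v j$.
Otherwise, let $Z'=Z$.
In both cases, $|Z'\setminus(Y\cup\{i\})|\le|Z\setminus(Y\cup\{j\})|$.
So the difference inside the expectation in \eqref{eq:difference} is nonnegative.
If $j\succeq_v i$ fails, there is a set $Y$ such that $Y\cup\{i\}$ wins and $Y\cup\{j\}$ loses.
The difference is positive at this $Y$, and so \eqref{eq:difference} is positive.

\medskip\noindent\textit{(F2).}
Let $w=v\vee u_S$.
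Then
\[
\delta_w(X)=\min\{\delta_v(X),\,|S\setminus X|\}.
\]
If $i\in S$ and $\Delta_i^v(X)=1$, both terms fall by one when $i$ joins $X$, so $\Delta_i^w(X)=1$.
If $i\notin S$ and $\Delta_i^v(X)=0$, neither term changes, so $\Delta_i^w(X)=0$.
Since all these differences are $0$ or $1$, we have $\Delta_i^w\ge\Delta_i^v$ for $i\in S$ and $\Delta_i^w\le\Delta_i^v$ for $i\notin S$.

\medskip\noindent\textit{(F3).}
If $w$ is a game on a set $N'$ disjoint from $N$, then
\[
\delta_{v\wedge w}(X)=\delta_v(X\cap N)+\delta_w(X\cap N').
\]
Hence $\Delta_i^{v\wedge w}(X)=\Delta_i^v(X\cap N)$ for $i\in N$, and $a_i^{v\wedge w}(t)=a_i^v(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dv}]
By the efficiency of the Shapley value, $\sum_{i\in N}DV_i(v)=\hat v(N)=k(v)$.
All the other properties follow from Lemma \ref{lem:a} by integrating over $t$, as in \eqref{eq:owen}.
\end{proof}

We next record how truncations behave.

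\begin{lemma}\label{lem:trunc}
Let $v$ be a game on $N$, and let $k=k(v)$.
\begin{itemize}
\item[(1)] Let $s\ge k$. Null players and blockers of $v$ remain so in $v^s$, and $i\succeq_v j$ implies $i\succeq_{v^s}j$.
Relabeling the players and deleting a null player leave $k$ unchanged and commute with truncation.
\item[(2)] Let $w$ be a game on $N$ with $W(w)=W(v)\cup\{S\}$ and $S\notin W(v)$.
For every $s\ge k$, $w^s$ equals $v^s$ or $v^s\vee u_S$.
Moreover, one of the following cases holds:
\begin{itemize}
\item[(a)] $k(w)=k$;
\item[(b)] $k(w)=|S|=k-1\ge1$, $w^{k-1}=u_S$, and $S\cup\{j\}\in W(v)$ for all $j\in N\setminus S$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
(1) The statements on null players, blockers, relabeling, and deletion follow from $M(v^s)=\{Z\in M(v)\mid|Z|\le s\}$.
Suppose that $i\succeq_v j$, and that $Y\cup\{j\}$ wins in $v^s$ for some $Y\subseteq N\setminus\{i,j\}$.
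Take $Z\in W(v)$ with $Z\subseteq Y\cup\{j\}$ and $|Z|\le s$.
Replacing $j$ by $i$ if $j\in Z$, we obtain a winning coalition of $v$ of the same size inside $Y\cup\{i\}$.
Thus $Y\cup\{i\}$ wins in $v^s$.

(2) The winning coalitions of $w$ with at most $s$ members are those of $v$, together with $S$ if $|S|\le s$.
This proves the first statement.
Since $v$ and $w$ are simple games, $\emptyset\neq S\neq N$.
For each $j\notin S$, the coalition $S\cup\{j\}$ wins in $w$ and differs from $S$, so it wins in $v$.
Hence $|S|\ge k-1$.
If $|S|\ge k$, case (a) holds.
If $|S|=k-1$, then $S$ is the only winning coalition of $w$ with fewer than $k$ members, and case (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:operator}]
Fix $f\in\mathcal{D}$, and write
\[
g_i(v)=\sum_{p=0}^\infty2^{-(p+1)}f_i\bigl(v^{k(v)+p}\bigr).
\]
By (F1) and $k(v^s)=k(v)$, we have $0\le g_i(v)\le1$, $\sum_{i\in N}g_i(v)=k(v)$, and
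\[
\Phi(f)(v)=\frac{g(v)}{k(v)}.
\]

(1) (E) follows at once.
A blocker $i$ of $v$ is a blocker of every truncation, so $g_i(v)=1$.
Thus (BS) holds with equality.

For (UBI), let $v$ be a game on $N$, and let $w$ be a uniform game on a disjoint set $N'$.
Put $k=k(v)$ and $k'=k(w)$.
The members of $M(v\wedge w)$ are the sets $Z\cup Z'$ with $Z\in M(v)$ and $Z'\in M(w)$, and each such $Z'$ has size $k'$.
Hence $k(v\wedge w)=k+k'$, and for every $p\ge0$,
\[
(v\wedge w)^{k+k'+p}=v^{k+p}\wedge w
\qquad\text{and}\qquad
w^{k'+p}=w.
\]
By (F3), $g_i(v\wedge w)=g_i(v)$ for $i\in N$, and $g_i(v\wedge w)=f_i(w)=g_i(w)$ for $i\in N'$.
Forming the bicameral game therefore multiplies all payoffs under $\Phi(f)$ by $k/(k+k')$ in $N$, and by $k'/(k+k')$ in $N'$.
So \eqref{eq:ratio} holds in both chambers, which proves (UBI).

For (CM), let $W(w)=W(v)\cup\{S\}$ with $S\notin W(v)$, and put $k=k(v)$.
Take $i\in S$ and $j\in N\setminus S$.
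By Lemma \ref{lem:trunc}(2) and (F2),
\begin{equation}\label{eq:levelwise}
f_i(w^s)\ge f_i(v^s)\quad\text{and}\quad f_j(w^s)\le f_j(v^s)\qquad\text{for all }s\ge k.
\end{equation}
In case (a) of Lemma \ref{lem:trunc}(2), the weights and the denominator are the same for $v$ and $w$, so \eqref{eq:levelwise} gives the result.

In case (b), $w^{k-1}=u_S$.
By (F1), $f_i(u_S)=1$ and $f_j(u_S)=0$.
Separating the first term of the series, we have
\[
g(w)=\frac12f(u_S)+\frac12\sum_{p=0}^\infty2^{-(p+1)}f\bigl(w^{k+p}\bigr).
\]
Together with \eqref{eq:levelwise} and $g_i(v)\le1$, this yields
\[
g_i(w)\ge\frac12+\frac12g_i(v)\ge g_i(v)
\qquad\text{and}\qquad
g_j(w)\le\frac12g_j(v).
\]
Since $k\ge2$, we have $k-1<k\le2(k-1)$.
Therefore,
\[
\Phi_i(f)(w)=\frac{g_i(w)}{k-1}\ge\frac{g_i(v)}{k}=\Phi_i(f)(v)
\]
and
\[
\Phi_j(f)(w)\le\frac{g_j(v)}{2(k-1)}\le\frac{g_j(v)}{k}=\Phi_j(f)(v).
\]

(2) By Lemma \ref{lem:trunc}(1), (A) and (NO) pass from $f$ to $\Phi(f)$ term by term.
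So do the zero payoff of a null player and the weak inequality in (DOM).
All terms are nonnegative, and those with $k(v)+p\ge n$ are positive multiples of $f(v)$.
These terms supply the strict inequalities in (VN) and (DOM).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:dv} and Theorem \ref{thm:operator}, $\Psi$ satisfies (E), (A), (NO), (VN), (DOM), (CM), (BS), and (UBI).
Lemma \ref{lem:cm} gives (TR) and (BL), and (UBI) gives (AB).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Fix $p\ge1$ and a player set $N$ with $n\ge p+2$.
Choose $c\in N$, a set $Z\subseteq N\setminus\{c\}$ with $|Z|=p+1$, and $j\in Z$.
Define $w$ and $v$ by
\[
M(w)=\{\{c\},Z\}\qquad\text{and}\qquad W(v)=W(w)\setminus\{\{c\}\}.
\]
Then $k(w)=1$, $k(v)=2$, and $w$ arises from $v$ by a transfer from $j$ to $c$.
Put
\[
\sigma=DV_j(w)=\int_0^1t^p(1-t)\,dt=\frac{1}{(p+1)(p+2)}.
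\]
We have $DV_j(w^s)=\sigma$ if $s\ge p+1$, and $DV_j(w^s)=0$ if $s\le p$.

For $s\ge2$, the games $v^s$ and $w^s$ differ only at the coalition $\{c\}$.
Hence $\delta_{v^s}(X)=\delta_{w^s}(X)$ unless $X\subseteq\{c\}$.
In a random order, the set of predecessors of $j$ is contained in $\{c\}$ with probability $\frac1n+\frac1{n(n-1)}=\frac1{n-1}$.
Since all marginal contributions are $0$ or $1$,
\begin{equation}\label{eq:close}
DV_j(v^s)\le DV_j(w^s)+\frac1{n-1}\qquad\text{for all }s\ge2.
\end{equation}

(1) Take $p=1$ and $s=n=8$.
By \eqref{eq:close},
\[
PS_j(DV)(v)\le\frac12\Bigl(\frac16+\frac17\Bigr)<\frac16=PS_j(DV)(w),
\]
which violates (TR).

(2) Write $\tau_p=\sum_{q\ge p}\lambda_q$.
By (TR) and \eqref{eq:close},
\[
\tau_p\sigma=\Psi_j^\lambda(w)\le\Psi_j^\lambda(v)\le\frac12\Bigl(\tau_{p-1}\sigma+\frac1{n-1}\Bigr).
\]
Letting $n\to\infty$ gives $\tau_p\le\tau_{p-1}/2$.
Since $\tau_0=1$, we obtain $\tau_p\le2^{-p}$.
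Equality holds for $\lambda_q=2^{-(q+1)}$.
\end{proof}

\section{Proofs in Section \ref{sec:bicameral}}\label{app:bicameral}

\begin{proof}[Proof of Theorem \ref{thm:bicameral}]
Write $f=f^\varepsilon$, $m(v)=\sum_{i\in N}f_i(v)$, and $\varphi(v)=f(v)/m(v)$.
The function $\frac23(1+t)$ is a positive probability density on $[0,1]$.
Hence $G$ has all the properties listed in Lemma \ref{lem:a}.

We first compute $m(v)$.
Let $e_v(t)=\mathbb{E}[\delta_v(X_t)]$.
This expectation is multilinear in the players' inclusion probabilities, so $e_v'(t)=-\sum_{i\in N}a_i^v(t)$.
Also, $e_v(0)=k(v)$ and $e_v(1)=0$.
Integration by parts gives $\sum_{i\in N}G_i(v)=\frac23\bigl(k(v)+\int_0^1e_v(t)\,dt\bigr)$, and thus
\begin{equation}\label{eq:total}
m(v)=\Bigl(1-\frac\varepsilon3\Bigr)k(v)+\frac{2\varepsilon}3\int_0^1e_v(t)\,dt.
\end{equation}
For a winning coalition $Z$ of size $k(v)$, we have $0\le e_v(t)\le\mathbb{E}|Z\setminus X_t|=k(v)(1-t)$.
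It follows that
\begin{equation}\label{eq:bounds}
(1-\varepsilon)k(v)\le m(v)\le k(v).
\end{equation}

(E) holds by definition.
(A), (NO), (VN), and (DOM) follow from Lemmas \ref{lem:dv}, \ref{lem:a}, and \ref{lem:trunc}(1), with the strict inequalities supplied by $G$.
A blocker $i$ has $f_i(v)=1$, so \eqref{eq:bounds} gives (BS).
For games $v$ and $w$ on disjoint player sets,
\[
(v\wedge w)^{k(v\wedge w)}=v^{k(v)}\wedge w^{k(w)}.
\]
Since $DV$ and $G$ satisfy (F3), we have $f_i(v\wedge w)=f_i(v)$ for every player $i$ of $v$.
This gives (BI).

It remains to prove (STR).
By Lemma \ref{lem:cm}, it suffices to show that (CM) holds with strict inequalities when $n\le\bar n$.
Let $W(w)=W(v)\cup\{S\}$ with $S\notin W(v)$, and put $k=k(v)$.
Define
\[
\gamma(X)=\delta_v(X)-\delta_w(X)
\qquad\text{and}\qquad
\Gamma(t)=\mathbb{E}[\gamma(X_t)]=e_v(t)-e_w(t).
\]
We have $\gamma\ge0$ and $\gamma(S)>0$, so $\Gamma(t)>0$ for $t\in(0,1)$.
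Since $k(w)\le k$, \eqref{eq:total} gives $m(w)<m(v)$.

\medskip\noindent\textit{Members of $S$.}
Let $i\in S$.
As $w=v\vee u_S$, (F2) gives $G_i(w)\ge G_i(v)$.
We also have $DV_i(w^{k(w)})\ge DV_i(v^k)$.
In case (a) of Lemma \ref{lem:trunc}(2), this follows from (F2), and in case (b), the left-hand side is $1$.
Thus $f_i(w)\ge f_i(v)$.
Moreover, $f_i(w)>0$ because $S\in M(w)$.
Together with $m(w)<m(v)$, this gives $\varphi_i(w)>\varphi_i(v)$.

\medskip\noindent\textit{Other players, case (a).}
Let $j\notin S$, and suppose that $k(w)=k$.
If $j\in X$, then $v$ and $w$ agree on all supersets of $X$, so $\gamma(X)=0$.
Hence, for $t\in(0,1)$,
\[
a_j^v(t)-a_j^w(t)=\mathbb{E}[\gamma(X_t\setminus\{j\})]=\frac{\Gamma(t)}{1-t}\ge\Gamma(t).
\]
By (F2), $DV_j(w^k)\le DV_j(v^k)$.
Let $\eta=m(v)-m(w)>0$.
Using \eqref{eq:total}, we obtain
\[
f_j(v)-f_j(w)\ge\frac{2\varepsilon}3\int_0^1(1+t)\Gamma(t)\,dt>\frac{2\varepsilon}3\int_0^1\Gamma(t)\,dt=\eta.
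\]
Since $f_j(w)\le m(w)$, it follows that
\[
\varphi_j(v)>\frac{f_j(w)+\eta}{m(w)+\eta}\ge\frac{f_j(w)}{m(w)}=\varphi_j(w).
\]

\medskip\noindent\textit{Other players, case (b).}
Let $j\notin S$, and suppose that $k(w)=k-1\ge1$.
Then $S\cup\{j\}$ is a winning coalition of $v^k$ with $k$ members.
So $j$ lowers $\delta_{v^k}$ whenever she arrives first, and $DV_j(v^k)\ge1/n$.
In $w^{k-1}=u_S$, player $j$ is null, so $f_j(w)=\varepsilon G_j(w)\le\varepsilon$.
By \eqref{eq:bounds} and $k\le2(k-1)$,
\[
\varphi_j(v)\ge\frac{1-\varepsilon}{nk}
\qquad\text{and}\qquad
\varphi_j(w)\le\frac{\varepsilon}{(1-\varepsilon)(k-1)}\le\frac{2\varepsilon}{(1-\varepsilon)k}.
\]
Since $n\le\bar n$ and $\varepsilon\le1/(4\bar n)\le1/8$, we have $2\varepsilon n\le1/2<(1-\varepsilon)^2$.
Hence $\varphi_j(w)<\varphi_j(v)$.
\end{proof}

\end{document}
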